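\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptions}{Assumptions}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\overline{\mathrm{KL}}}

\begin{document}

\title[Scaling Algorithms with Arbitrary Costs]{Sharp Convergence of Scaling Algorithms for Unbalanced Transport with Arbitrary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the worst-case linear rate of the scaling algorithm for entropic unbalanced optimal transport. For Kullback--Leibler penalties with weights $\lambda_1,\lambda_2$, Chizat, Peyr\'e, Schmitzer and Vialard obtained the rate $\theta=\prod_i\lambda_i/(\lambda_i+\eps)$, provided that the cost and the logarithms of the input densities are bounded. We remove these hypotheses. The couplings and the potentials still converge at rate $\theta$, and the duality gap at rate $\theta^2$, with constants that depend on the data only through total masses. This covers the Wasserstein--Fisher--Rao cost, which takes infinite values. The penalties may be any convex integral functionals that are smooth relative to the entropy, and the couplings converge linearly as soon as one of the two is. For every pair of Csisz\'ar divergences, our rate is the best one valid for all data. When it equals one, we improve the known $O(1/\ell)$ bound on the primal error in the discrete case to $o(1/\ell^2)$, with an optimal exponent.
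\end{abstract}

\maketitle

\section{Introduction}

Unbalanced optimal transport compares positive measures by penalizing the marginals of a coupling instead of prescribing them \cite{LMS}. With a cost $c$, a regularization parameter $\eps>0$ and the kernel $K=e^{-c/\eps}$, its entropic version is the minimization of
\begin{equation}\label{eq:P}
J(r)=F_1(P_1r)+F_2(P_2r)+\eps\,\KL(r|K)
\end{equation}
over densities $r$ on $X\times Y$ with marginals $P_1r$ and $P_2r$. The standard solver is the scaling algorithm of Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV}, which extends Sinkhorn's iterations.

Their linear convergence theorem \cite[Thm.~3.11]{CPSV} concerns $F_1=\lambda_1\KL(\cdot|p)$ and $F_2=\lambda_2\KL(\cdot|q)$. If $\log p$, $\log q$ and $\log K$ are bounded, the iterates converge in the Thompson metric at the rate
\[
\theta=\frac{\lambda_1}{\lambda_1+\eps}\cdot\frac{\lambda_2}{\lambda_2+\eps}.
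\]
These hypotheses exclude two of the main models. The Wasserstein--Fisher--Rao (WFR) cost is infinite beyond distance $\pi/2$, and the Gaussian Hellinger--Kantorovich (GHK) cost $|x-y|^2$ is unbounded on $\RR^d$. Since $\theta$ involves neither the cost nor the densities, one may ask whether the hypotheses are needed. We show that they are not, once the Thompson metric is replaced by integral norms.

\subsection{Previous Works}

\subsubsection{Contraction in the uniform norm}
The later linear rates that we know for the unbalanced algorithm also rest on uniform bounds on the potentials. S\'ejourn\'e et al.\ \cite{SFVTP} treat Csisz\'ar divergences on compact spaces with a Lipschitz cost, and obtain linear rates for some of them. For discrete measures, Pham et al.\ \cite{Pham} and Fukunaga and Kasai \cite{FK} give explicit bounds, whose prefactors involve $\|c\|_\infty/\eps$ and the smallest weights. The recent account \cite[Prop.~11.12]{Peyre} likewise works with bounded potentials. In \cite{SVP}, constant shifts of the potentials are identified as the slow mode, and the algorithm is modified to remove it. For general convex penalties on finite spaces, \cite[Thm.~4.1]{CPSV} bounds the dual suboptimality and the Kullback--Leibler error of the coupling by $O(1/\ell)$ after $\ell$ iterations.

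\subsubsection{Unbounded costs in balanced transport}
For Sinkhorn's algorithm, polynomial rates hold under moment conditions \cite{GN}, linear rates under convexity or tail conditions \cite{CDG,Eck}, and convergence without a rate for integrable costs \cite{BG}. If the kernel has zeros, the error can be of order $1/\ell$ even for matrices; see \cite{Wang}. The unbalanced case behaves differently: we need no condition of any of these kinds.

\subsubsection{Relative smoothness and data processing}
Our condition on the penalties is the relative smoothness of \cite{BBT,LFN}. It was brought to Sinkhorn's algorithm in \cite{Leger,AKL}, where the data processing inequality is used to view the iterations as a mirror descent. That viewpoint also applies to one hard constraint paired with one $\KL$ penalty, and Theorem~\ref{thm:gap} extends its mechanism to two general penalties. It is also known that divergences between the current and the target marginals decrease along Sinkhorn's iterations; see \cite{DJ}. Our key Lemma~\ref{lem:hyper} combines this monotonicity with exponents that grow at every step, in the spirit of hypercontractivity.

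\subsection{Contributions and Outline}
Section~\ref{sec:setting} constructs the iterates for an integrable kernel, without any integrability of the potentials. In Section~\ref{sec:conv} we first prove geometric decay of the dual suboptimality, for any number of couplings, when one penalty is smooth relative to the entropy. We then prove the main result, Theorem~\ref{thm:main}, which gives the sharp rates for one coupling. Theorem~\ref{thm:sharp} shows that its rate is optimal for each pair of divergences. Section~\ref{sec:discrete} improves \cite[Thm.~4.1]{CPSV} for nonlocal penalties and for nonsmooth ones, such as total variation. Section~\ref{sec:appli} specializes the results to transport, barycenters and gradient flows.

\subsection{Notation}
Throughout, $(X,dx)$ and $(Y,dy)$ are finite measure spaces. Products, quotients, exponentials and logarithms of vectors are taken componentwise. For $t,s\in\RR_+^n$ we set $\kl(t|s)=\sum_j(t_j\log(t_j/s_j)-t_j+s_j)$, with the usual conventions at zero, and $\KL$ denotes the integral of $\kl$. The scalar inequality $\kl(t|s)\ge yt-(e^y-1)s$, with $y=-\log2$ and $y=1$, gives
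\begin{equation}\label{eq:mass}
\|s\|_1\le2\KL(t|s)+2\log2\,\|t\|_1,\qquad \|t\|_1\le\KL(t|s)+(e-1)\|s\|_1 .
\end{equation}
Let $r,r'\in L^1_+(X\times Y)$ have the same zero set and positive marginals, and let $H\ge0$ be convex on $]0,\infty[$. Jensen's inequality gives the \emph{data processing inequality}
\begin{equation}\label{eq:dpi}
\int (P_ir')\,H(P_ir/P_ir')\le\int r'H(r/r').
\end{equation}
An object indexed by $i\in\{1,2\}$ is extended to all integer indices by periodicity. Thus $P_k$ is the marginal on $X$ for odd $k$, and on $Y$ for even $k$.

\section{Entropic Problem and Scaling Iterations}\label{sec:setting}

\subsection{Setting}
We minimize \eqref{eq:P} over $L^1_+(X\times Y)^n$, where $n\ge1$ is the number of couplings.

\begin{assumptions}\hfill
\begin{enumerate}
\item[(i)] $K\in L^1_+(X\times Y)^n$, and all components of $P_1K$ and $P_2K$ are positive a.e.
\item[(ii)] $F_i(s)=\int f_i(\cdot,s(\cdot))$, where $f_i$ is a normal convex integrand with values in $[0,\infty]$. The domain of each $f_i(x,\cdot)$ lies in $\RR^n_+$ and meets $]0,\infty[^n$.
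\item[(iii)] $J$ is not identically $+\infty$.
\end{enumerate}
\end{assumptions}

We omit the space variable in $f_i$. The functional $J$ is strictly convex and lower semicontinuous, and its sublevel sets are uniformly integrable. It therefore has a unique minimizer $r^*$, and we write $J^*=J(r^*)$.

Let $f=f_i(x,\cdot)$ and $\xi\in\RR^n$. The function $f+\eps\kl(\cdot|e^\xi)$ has a unique minimizer. This minimizer is positive, because the entropy has slope $-\infty$ at zero and the domain of $f$ contains a positive point. We write it $e^{\xi+\Theta_f(\xi)}$, so that
\begin{equation}\label{eq:Theta}
w=\Theta_f(\xi)\iff-\eps w\in\partial f(e^{\xi+w}).
\end{equation}
Up to normalization, $\Theta_f$ is the anisotropic proximity operator of \cite{SFVTP}. It preserves measurability by \cite[Thm.~14.37]{RW}.

Set $w_{-1}=0$, and take $w_0\in L^\infty(Y)^n$ such that $f_2^*(-\eps w_0)$ is integrable. The usual choice $w_0=0$ is allowed, since $-f_i(P_ir^*)\le f_i^*(0)\le0$. We index the scaling algorithm by half-steps:
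\begin{equation}\label{eq:S}\tag{S}
w_k=\Theta_{f_k}\big(\log P_k(Ke^{w_{k-1}})\big)\quad(k\ge1),\qquad r_k=Ke^{w_{k-1}+w_k}\quad(k\ge0).
\end{equation}
The scalings and couplings of \cite{CPSV} are $a^{(\ell)}=e^{w_{2\ell-1}}$, $b^{(\ell)}=e^{w_{2\ell}}$ and $r^{(\ell)}=r_{2\ell}$. We also put
\[
d_k=w_k-w_{k-2},\qquad\sigma_k=P_kr_k,\qquad s_k=P_{k+1}r_k .
\]
For $k\ge1$ we then have $r_k=e^{d_k}r_{k-1}$, $\sigma_k=e^{d_k}s_{k-1}$ and $-\eps w_k\in\partial f_k(\sigma_k)$.

\subsection{Smoothness Relative to the Entropy}

\begin{definition}
For $0<\lambda<\infty$, a function $f$ as above is \emph{$\lambda$-smooth} if it is finite on $]0,\infty[^n$ and $\lambda\sum_jt_j\log t_j-f(t)$ is convex there. Every $f$ is $\infty$-smooth.
\end{definition}

From now on, $\lambda_i\in\,]0,\infty]$ is such that every $f_i(x,\cdot)$ is $\lambda_i$-smooth, and
\[
z_i=\frac{\lambda_i}{\lambda_i+\eps}\quad(z_i=1\text{ if }\lambda_i=\infty),\qquad\theta=z_1z_2 .
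\]

\begin{example}\label{ex:smooth}
For $n=1$, a $C^2$ function is $\lambda$-smooth if and only if $tf''(t)\le\lambda$. For $p>0$, the function $p\,\varphi(\cdot/p)$ is $\lambda$-smooth if and only if $\varphi$ is. In particular $\lambda\kl(\cdot|p)$ is $\lambda$-smooth. So is
\begin{equation}\label{eq:envelope}
f(t)=\inf_{h\in\RR^n_+}\lambda\kl(t|h)+g(h),
\end{equation}
for any convex lower semicontinuous $g\ge0$ that is finite at some positive point. Indeed, $f(t)-\lambda\sum t_j\log t_j$ is an infimum of affine functions on $]0,\infty[^n$.
\end{example}

\begin{lemma}\label{lem:smooth}
{\rm(a)} If $f$ is $\lambda$-smooth and $\lambda<\infty$, then $f$ is differentiable on $]0,\infty[^n$, where it satisfies $f(t)\le f(s)+\langle\nabla f(s),t-s\rangle+\lambda\kl(t|s)$.

{\rm(b)} If $n=1$, then $\Theta_f$ is nonincreasing and $1$-Lipschitz. It is $\lambda/(\lambda+\eps)$-Lipschitz if and only if $f$ is $\lambda$-smooth.
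\end{lemma}

\begin{proof}
(a) Two finite convex functions with a differentiable sum are differentiable. The bound is the gradient inequality for $\lambda\sum t_j\log t_j-f$.

(b) Let $w=\Theta_f(\xi)$ and $t=e^{\xi+w}$, and define $w',t'$ from $\xi'$ likewise. Monotonicity of $\partial f$ gives $(w-w')(\log t-\log t')\le0$. This proves the first claim, and also
\[
|\xi-\xi'|=|w-w'|+|\log t-\log t'| .
\]
The Lipschitz bound is therefore equivalent to $\eps|w-w'|\le\lambda|\log t-\log t'|$. If it holds, $\xi\mapsto\xi+\Theta_f(\xi)$ is onto, so $f$ is finite on $]0,\infty[$. Moreover, by \eqref{eq:Theta}, the pairs $(t,-\eps w)$ run through the whole graph of $\partial f$ over $]0,\infty[$. Hence the bound says exactly that $f$ is differentiable on $]0,\infty[$ and that $\lambda\log t-f'(t)$ is nondecreasing.
\end{proof}

\subsection{Existence of the Iterates and Duality}
The dual value at step $k$ and its suboptimality are
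\[
D_k=-\int f_k^*(-\eps w_k)-\int f_{k-1}^*(-\eps w_{k-1})-\eps\big(\|r_k\|_1-\|K\|_1\big),\qquad\Delta_k=J^*-D_k .
\]
To avoid integrating the potentials, we use the nonnegative Fenchel residuals
\[
g_k(t)=f_k(t)+f_k^*(-\eps w_k)+\eps\langle w_k,t\rangle .
\]
They satisfy $g_k(\sigma_k)=0$ for $k\ge1$.

\begin{proposition}\label{prop:identity}
The iterates \eqref{eq:S} are well defined, and $r_k$ and $f_k^*(-\eps w_k)$ are integrable. For all $k\ge0$ and $r\in L^1_+(X\times Y)^n$,
\begin{equation}\label{eq:identity}
J(r)-D_k=\int g_k(P_kr)+\int g_{k-1}(P_{k-1}r)+\eps\KL(r|r_k).
\end{equation}
Moreover, for $k\ge1$,
\begin{equation}\label{eq:descent}
\eps\KL(r^*|r_k)\le\Delta_k\le\Delta_{k-1}-\eps\KL(r_k|r_{k-1}).
\end{equation}
\end{proposition}

\begin{proof}
Denote the right side of \eqref{eq:identity} by $R_k(r)\in[0,\infty]$. Since $w_0$ is bounded, the case $k=0$ follows by expanding $\KL(r|Ke^{w_0})$. Assume the claims up to $k-1$, and say that $k$ is odd. Then $s_{k-1}$ is positive and finite a.e., so $w_k$ is well defined.

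Since $\log(\sigma_k/s_{k-1})=w_k-w_{k-2}$, for a.e.\ $x$ and all $t\in\RR_+^n$ we have
\begin{equation}\label{eq:three}
g_{k-2}(t)+\eps\kl(t|s_{k-1})=g_k(t)+\eps\kl(t|\sigma_k)+\Gamma,
\end{equation}
where
\[
\Gamma=f_k^*(-\eps w_{k-2})-f_k^*(-\eps w_k)+\eps\textstyle\sum_j(s_{k-1}-\sigma_k)_j
\]
does not depend on $t$. The choice $t=\sigma_k$ shows that $\Gamma\ge\eps\kl(\sigma_k|s_{k-1})\ge0$. Now take $t=P_kr$, and put $\tilde r=t\,r_k/\sigma_k=t\,r_{k-1}/s_{k-1}$. Integrating first in $y$ gives the chain rules
\[
\KL(r|r_k)=\KL(t|\sigma_k)+\KL(r|\tilde r),\qquad\KL(r|r_{k-1})=\KL(t|s_{k-1})+\KL(r|\tilde r).
\]
All terms in \eqref{eq:three} are nonnegative, so we may integrate it. We get $R_{k-1}(r)=R_k(r)+\int\Gamma$ in $[0,\infty]$.

For $r=r^*$ the left side is finite. Hence $\Gamma$ is integrable and $\KL(r^*|r_k)<\infty$. By \eqref{eq:mass}, $r_k$ is integrable. The formula for $\Gamma$ then shows that $f_k^*(-\eps w_k)$ is integrable and that $\int\Gamma=D_k-D_{k-1}$. This proves \eqref{eq:identity}. It also proves \eqref{eq:descent}, because $\KL(\sigma_k|s_{k-1})=\KL(r_k|r_{k-1})$.
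\end{proof}

By \eqref{eq:mass} and \eqref{eq:descent}, the number $M=\sup_{k\ge1}\|r_k\|_1$ is finite. If $w_0=0$, then $D_0\ge0$, and the same inequalities give
\[
\Delta_0\le J^*,\qquad M\le4J^*/\eps+3\|K\|_1 .
\]

\section{Convergence Analysis}\label{sec:conv}

\subsection{Decay of the Dual Suboptimality}
Our first estimate holds for all $n$. It is nontrivial as soon as one $\lambda_i$ is finite, whatever the other penalty is.

\begin{theorem}\label{thm:gap}
If $k\ge2$ and $\lambda_{k-1}<\infty$, then
\begin{equation}\label{eq:gap}
J(r_k)-D_k\le\lambda_{k-1}\KL(r_k|r_{k-1})\le\frac{\lambda_{k-1}}{\eps}(\Delta_{k-1}-\Delta_k).
\end{equation}
Consequently, $\eps\KL(r^*|r_{2\ell})\le\Delta_{2\ell}\le\theta^{\ell-1}\Delta_0$ for all $\ell\ge1$.
\end{theorem}

\begin{proof}
Identity \eqref{eq:identity} at $r=r_k$ reads $J(r_k)-D_k=\int g_{k-1}(s_k)$. Since $-\eps w_{k-1}=\nabla f_{k-1}(\sigma_{k-1})$, Lemma~\ref{lem:smooth}(a) bounds this by $\lambda_{k-1}\KL(s_k|\sigma_{k-1})$. The functions $s_k$ and $\sigma_{k-1}$ are the marginals of $r_k$ and $r_{k-1}$ on the same space, so \eqref{eq:dpi} and \eqref{eq:descent} give \eqref{eq:gap}. As $J(r_k)\ge J^*$, we deduce $\Delta_k\le z_{k-1}\Delta_{k-1}$. When $\lambda_{k-1}=\infty$, this last inequality follows from \eqref{eq:descent}.
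\end{proof}

\subsection{Sharp Rates for Arbitrary Kernels}
Through Pinsker's inequality, Theorem~\ref{thm:gap} only gives the rate $\sqrt\theta$ in $L^1$. The next theorem recovers the full rate of \cite[Thm.~3.11]{CPSV}, and controls the potentials as well.

\begin{theorem}\label{thm:main}
Assume that $n=1$ and $\theta<1$.
\begin{enumerate}
\item[(i)] For all $k\ge2\ell\ge2$,
\[
\|r_k-r^*\|_1\le\Big(4M+\frac{20\Delta_0}{\eps}\Big)\frac{\theta^{\ell-1}}{1-\theta}.
\]
\end{enumerate}
Assume in addition that $\lambda_1$ and $\lambda_2$ are both finite, and for $\ell\ge2$ let
\[
\eta_\ell=\frac{\lambda_1+\lambda_2+\eps}{\min(\lambda_1,\lambda_2)}\,\theta^{\ell-2}.
\]
\begin{enumerate}
\item[(ii)] If $\eta_\ell\le1/2$, then
\[
\eps\KL(r^*|r_{2\ell})\le J(r_{2\ell})-D_{2\ell}\le5\lambda_1M\eta_\ell^2 .
\]
\item[(iii)] The scalings converge a.e.\ to positive finite functions $a^*,b^*$, and $r^*=a^*Kb^*$. If $\eta_\ell\le(1-\theta)/8$, then
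\[
\int r^*\exp\Big[\frac{1-\theta}{4\eta_\ell}\Big(\Big|\log\frac{a^{(\ell)}}{a^*}\Big|+\Big|\log\frac{b^{(\ell)}}{b^*}\Big|\Big)\Big]\le8M .
\]
\end{enumerate}
\end{theorem}

By (iii), the potentials converge at rate $\theta$ in $L^m(r^*)$ for every $m<\infty$. Example~\ref{ex:thompson} shows that $m=\infty$ cannot be reached.

The idea is to compare $r_k$ with $r_{k-1}$ through a divergence that becomes more sensitive at each step. Choose $k_0\in\{2,3\}$ with $z_{k_0}\ge z_{k_0+1}$, and set
\[
\tau_k=\frac{1-z_{k+1}}{1-\theta}\in[0,1],\qquad\tau=\tau_{k_0},\qquad\delta=1-\tau .
\]
Then $\tau_k=1-z_{k+1}\tau_{k+1}$, and $\tau\ge1/2$ because $\theta\ge z_{k_0+1}^2$. If both $\lambda_i$ are finite, $\delta=\min(\lambda_1,\lambda_2)/(\lambda_1+\lambda_2+\eps)$. Let $\alpha_{k_0}=1$ and $\alpha_{k+1}=-\alpha_k/z_{k+1}$, so that
\begin{equation}\label{eq:alpha}
|\alpha_k|^{-1}\le\theta^{\ell-2}\qquad\text{for }k\in\{2\ell-1,2\ell\},\ \ell\ge2 .
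\end{equation}
Finally, for $k\ge k_0$ define the nonnegative quantities
\[
\Phi(x)=\int_0^x(e^{\delta y}-e^{-\tau y})\,dy,\qquad H_k(t)=t^{\tau_k}\,\Phi(\alpha_k\log t),\qquad E_k=\int r_{k-1}H_k(e^{d_k}).
\]

\begin{lemma}\label{lem:hyper}
For all $k\ge k_0$, the function $H_k$ is convex on $]0,\infty[$, and
\[
E_{k+1}\le E_k,\qquad E_k\le2\Delta_0/\eps,\qquad\delta E_k\le2M .
\]
\end{lemma}

\begin{proof}
\emph{Convexity.} If $\delta>0$, then
\[
H_k(t)=\frac1\tau\,t^{\tau_k-\tau\alpha_k}+\frac1\delta\,t^{\tau_k+\delta\alpha_k}-\frac1{\tau\delta}\,t^{\tau_k}.
\]
For $k=k_0$, the first two exponents are $0$ and $1$. From $k$ to $k+1$, each exponent is transformed by $u\mapsto(1-u)/z_{k+1}$, which maps $\RR\setminus\,]0,1[$ into itself. So the first two terms are convex for all $k$. The last term, with its sign, is convex because $\tau_k\in[0,1]$. The case $\delta=0$, that is $z_{k_0}=1$, is the pointwise limit of the previous one as $z_{k_0}\uparrow1$.

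\emph{Monotonicity.} The recursions for $\tau_k$ and $\alpha_k$ give
\begin{equation}\label{eq:flip}
H_{k+1}(t^{z_{k+1}})=t^{1-\tau_k}\Phi(-\alpha_k\log t)=t\,H_k(1/t).
\end{equation}
Since $k\ge2$, both $w_{k+1}$ and $w_{k-1}$ are values of $\Theta_{f_{k+1}}$, at arguments whose difference is $\log(s_k/\sigma_{k-1})$. By Lemma~\ref{lem:smooth}(b), $e^{d_{k+1}}$ lies between $1$ and $(\sigma_{k-1}/s_k)^{z_{k+1}}$. The convex function $H_{k+1}$ is minimal at $1$. Using \eqref{eq:flip} and then \eqref{eq:dpi}, we obtain
\begin{align*}
E_{k+1}=\int s_kH_{k+1}(e^{d_{k+1}})&\le\int s_kH_{k+1}\big((\sigma_{k-1}/s_k)^{z_{k+1}}\big)\\
&=\int\sigma_{k-1}H_k(s_k/\sigma_{k-1})\le E_k .
\end{align*}

\emph{Initial value.} If $\delta>0$, then
\[
\tau H_{k_0}(t)=1-t+t\,\frac{1-t^{-\delta}}{\delta}\le\kl(t|1),\qquad\tau\delta H_{k_0}(t)\le\delta+\tau t .
\]
Both bounds remain true for $\delta=0$, where $H_{k_0}=\kl(\cdot|1)$. As $\tau\ge1/2$, they give $\delta E_{k_0}\le2M$ and, by \eqref{eq:descent}, $E_{k_0}\le2\KL(r_{k_0}|r_{k_0-1})\le2\Delta_0/\eps$.
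\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We have $|\Phi'(x)|\ge1-e^{-|x|}$, hence $\Phi(\pm1)\ge1/e$. Let $t_\pm=e^{\pm1/|\alpha_k|}$ and $\kappa=t_+-1\le(e-1)/|\alpha_k|$. Then
\[
H_k(t_+)\ge1/e,\qquad H_k(t_-)\ge t_-/e,\qquad1-t_-=\kappa t_- .
\]
Since $H_k$ is convex and vanishes at $1$, it follows that $H_k(t)\ge|t-1|/(e\kappa)$ outside $[t_-,t_+]$. Therefore $|t-1|\le\kappa(1+eH_k(t))$ for all $t>0$. By Lemma~\ref{lem:hyper},
\[
\|r_k-r_{k-1}\|_1\le\kappa(M+eE_k)\le(2M+10\Delta_0/\eps)/|\alpha_k| .
\]
By \eqref{eq:alpha}, $\sum_{k>2\ell}|\alpha_k|^{-1}\le2\theta^{\ell-1}/(1-\theta)$. So $r_k$ converges a.e.\ and in $L^1$, with the stated bound. Its limit is $r^*$ by Theorem~\ref{thm:gap} and Fatou's lemma.

(ii) Now $0<\delta\le\tau$, so $|\Phi'(x)|\ge2\sinh(\delta|x|)$ and $\delta\Phi(x)\ge e^{\delta|x|}-2$. H\"older's inequality gives $\int r_{k-1}e^{\tau_kd_k}=\int r_{k-1}^{1-\tau_k}r_k^{\tau_k}\le M$. With $\beta_k=\delta|\alpha_k|$, Lemma~\ref{lem:hyper} thus yields
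\begin{equation}\label{eq:expmoment}
\int r_{k-1}\,e^{\tau_kd_k+\beta_k|d_k|}\le\delta E_k+2M\le4M .
\end{equation}
Recall that $y^2\le4e^{y-2}$ for $y\ge0$. For $\beta\ge2$, applying this to $y=\beta|x|/2$ gives
\[
\kl(e^x|1)=\int_0^xye^y\,dy\le\frac{x^2}2\,e^{\tau_kx+|x|}\le\frac8{e^2\beta^2}\,e^{\tau_kx+\beta|x|}.
\]
Hence $\KL(r_k|r_{k-1})\le5M/\beta_k^2$ whenever $\beta_k\ge2$. By \eqref{eq:alpha}, $1/\beta_{2\ell}\le\eta_\ell$. The claim follows from \eqref{eq:gap} and \eqref{eq:descent}.

(iii) We must replace the weight in \eqref{eq:expmoment} by one that does not depend on $k$. Let $\psi_k=w_{k-1}+w_k$, and let $\mathcal C$ be the convex set of measurable functions $\psi$ with $\int Ke^\psi\le4M$. By \eqref{eq:alpha},
\[
B:=\sum_{k>2\ell}\beta_k^{-1}\le\frac{2\eta_\ell}{1-\theta}\le\frac14 .
\]
For $k>2\ell$, \eqref{eq:expmoment} shows that $\psi_{k-1}+td_k\in\mathcal C$ for $1-\beta_k\le t\le\beta_k$. Since $\psi_k=\psi_{k-1}+d_k$, the two endpoints give
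\[
\psi_k\in(1-\beta_k^{-1})\psi_{k-1}+\beta_k^{-1}\mathcal C,\qquad\psi_{k-1}\in(1-\beta_k^{-1})\psi_k+\beta_k^{-1}\mathcal C .
\]
These inclusions can be composed, by convexity; this is the triangle inequality for the Funk metric of $\mathcal C$. For all $m\ge2\ell$ and $j>2\ell$ we obtain
\[
\psi_m\in\gamma\psi_j+(1-\gamma)\mathcal C\qquad\text{for some }\gamma\in[1-B,1]\subset[3/4,1].
\]
Since $\beta_j\ge4$, we have $\beta_j/(2\gamma)\le\beta_j-1$, so $\psi_j\pm\beta_jd_j/(2\gamma)\in\mathcal C$. It follows that $\psi_m\pm\beta_jd_j/2\in\mathcal C$, whence $\int r_me^{\beta_j|d_j|/2}\le8M$. Let $S=\sum_{j>2\ell}|d_j|$. Jensen's inequality with the weights $1/(B\beta_j)$ gives
\[
\int r_m\,e^{S/(2B)}\le8M\qquad\text{for all }m\ge2\ell .
\]
Thus $S$ is finite a.e.\ on $\{K>0\}$. As the marginals of $K$ are positive, the odd and the even potentials converge a.e.\ on $X$ and on $Y$. Call the limits $\log a^*$ and $\log b^*$. By (i), $r^*=a^*Kb^*$. Finally $|\log(a^{(\ell)}/a^*)|+|\log(b^{(\ell)}/b^*)|\le S$, and we conclude by Fatou's lemma as $m\to\infty$.
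\end{proof}

\subsection{Optimality}
An entropy function is a convex lower semicontinuous $\varphi:\RR_+\to[0,\infty]$ that is finite at some positive point. If it is not affine on $]0,\infty[$, there is a least $\lambda\in\,]0,\infty]$ for which it is $\lambda$-smooth.

\begin{theorem}\label{thm:sharp}
Let $\varphi_1,\varphi_2$ be two such functions, and let $\theta$ be computed from their least constants. For every $0<\rho<\theta$, there are constants $p,q,\kappa>0$, countable probability spaces, a kernel and an initialization satisfying our assumptions such that, for $f_1=p\,\varphi_1(\cdot/p)$ and $f_2=q\,\varphi_2(\cdot/q)$,
\[
\max_{k\in\{2\ell,2\ell+1\}}\|r_k-r^*\|_1\ge\kappa\rho^\ell\qquad\text{for all }\ell\ge1 .
\]
\end{theorem}

Together with Theorem~\ref{thm:main}(i), this identifies $\theta$ as the best rate valid for all data. In particular, a rate smaller than $1$ holds for all data if and only if one of the two entropy functions is $\lambda$-smooth for some finite $\lambda$.

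\begin{proof}
By Lemma~\ref{lem:smooth}(b), the Lipschitz constant of $\Theta_i=\Theta_{\varphi_i}$ is $z_i$. Given $0<\gamma_i<z_i$, choose a point $\xi_i$ where $\Theta_i$ is differentiable with $\Theta_i'(\xi_i)<-\gamma_i$, and set $w_i^*=\Theta_i(\xi_i)$. Take $h\in\,]0,1]$ so small that $w_2^*\pm h$ lie in the range of $\Theta_2$ and
\[
\gamma_i\le\frac{\Theta_i(\xi_i)-\Theta_i(\xi_i+t)}t\le z_i\qquad\text{for }0<|t|\le h .
\]
Let $\log p=w_2^*-\xi_1$ and $\log q=w_1^*-\xi_2$. Note that $\Theta_{f_1}=\Theta_1(\cdot-\log p)$ and $\Theta_{f_2}=\Theta_2(\cdot-\log q)$.

We use kernels with $P_1K=P_2K=1$. The constants $(w_1^*,w_2^*)$ then form a fixed point of \eqref{eq:S}. The coupling $Ke^{w_1^*+w_2^*}$ is feasible by \eqref{eq:Theta}, and it equals $r^*$ by \eqref{eq:identity} applied to the stationary sequence. Again by \eqref{eq:Theta}, every $w_0$ with values in $\{w_2^*\pm h\}$ is an allowed initialization. The errors $\chi_k=(-1)^k(w_k-w_k^*)$ satisfy, by induction, $|\chi_k|\le h$ and
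\[
\chi_{k+1}=\zeta_{k+1}\,(-1)^k\log P_{k+1}\big(Ke^{(-1)^k\chi_k}\big),\qquad\gamma_{k+1}\le\zeta_{k+1}\le z_{k+1}.
\]
Moreover $|\log(r_k/r^*)|=|\chi_k-\chi_{k-1}|$ on $\{K>0\}$.

\emph{Case $\theta<1$.} Take one-point spaces and $\chi_0=h$, so that $\chi_{k+1}=\zeta_{k+1}\chi_k$. For every $k$ with $z_k<1$,
\[
|\chi_k-\chi_{k-1}|\ge(1-z_k)\,h\,\gamma_1\gamma_2\cdots\gamma_{k-1}.
\]
It suffices to choose $\gamma_1\gamma_2\ge\rho$.

\emph{Case $\theta=1$.} Take $\gamma_1=\gamma_2=\gamma$ with $\gamma^4>\rho$. Let $X=Y=\{1,2,\dots\}\times\{+,-\}$, where $(j,\pm)$ has mass $3/(\pi j)^2$. Let the kernel act as the symmetric Markov operator that flips the sign of $(j,\pm)$ with probability $\omega_j=\gamma^j/(14j)$, and otherwise does nothing. Start from $\chi_0(j,\pm)=\pm h$. For $|u|,|v|\le h$ and $\omega\in[0,1]$,
\[
-2\omega h\le\log\big((1-\omega)e^u+\omega e^v\big)-u\le\omega(e^{2h}-1)\le7\omega h .
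\]
By induction on $k\le j$, it follows that
\[
\pm\chi_k(j,\pm)\ge h(\gamma^k-7k\omega_j)\ge h\gamma^j/2 .
\]
So $|\log(r_k/r^*)|\ge h\gamma^k$ at the point $((k,+),(k,-))$, whose $r^*$-mass is a constant times $\omega_k/k^2$. Hence $\|r_k-r^*\|_1$ is at least a constant times $\gamma^{2k}/k^3$.
\end{proof}

When both $\lambda_i$ are finite, the one-point example also shows that the rate $\theta^2$ in Theorem~\ref{thm:main}(ii) is optimal. Two more examples explain the form of that theorem.

\begin{example}[The squared rate needs two smooth penalties]
Take one-point spaces, $K=1$, $w_0=0$ and $f_1=\lambda\kl(\cdot|p)$, and let $f_2$ be the indicator of $\{1\}$. Then $r_{2\ell}=1$ and $\sigma_{2\ell-1}=p^{\theta^\ell}$, so \eqref{eq:identity} gives $\Delta_{2\ell}=\lambda\kl(1|p^{\theta^\ell})$. As $p\to0$, we have $M=1$ and $\Delta_{2\ell}/\Delta_0\to\theta^\ell$. Thus the rate in Theorem~\ref{thm:gap} is optimal too.
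\end{example}

\begin{example}[No convergence in the Thompson metric]\label{ex:thompson}
Take $\KL$ penalties on a countable space, a kernel acting as the identity, $q=1$, $w_0=0$, and an integrable $p>0$ with $\log p$ unbounded. Then $d_2=-\theta\log p$ and $d_{k+1}=-z_{k+1}d_k$. So $\log(r_{2\ell+2}/r_{2\ell})=(1-z_2)d_{2\ell+1}$ is unbounded for every $\ell\ge1$.
\end{example}

\section{Discrete Measures and Nonsmooth Penalties}\label{sec:discrete}

We now improve the bound $\KL(r^*|r^{(\ell)})=O(1/\ell)$ of \cite[Thm.~4.1]{CPSV} in two situations not covered above.

\subsection{Nonlocal Penalties}

\begin{proposition}
Let $X$ and $Y$ be finite, with points of positive mass. Replace Assumption~{\rm(ii)} by the following: $F_i\ge0$ is convex, lower semicontinuous and finite at some positive point. If $\lambda_i<\infty$, require that $F_i$ be finite and $\lambda_i\KL(\cdot|1)-F_i$ be convex on positive vectors. Then Theorem~\ref{thm:gap} holds for the scaling iterations, in which $\sigma_k$ minimizes $F_k+\eps\KL(\cdot|P_k(Ke^{w_{k-1}}))$.
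\end{proposition}

\begin{proof}
Take conjugates and gradients for the scalar products weighted by $dx$ and $dy$. Then \eqref{eq:Theta}, Lemma~\ref{lem:smooth}(a) and \eqref{eq:three} hold, with the same proofs, for $F_k$ and $\KL$ in place of $f_k$ and $\kl$. Proposition~\ref{prop:identity} and Theorem~\ref{thm:gap} use only these integrated forms.
\end{proof}

\subsection{Two Nonsmooth Penalties}
Total variation and range constraints have $\lambda=\infty$. When both penalties are of this kind, we assume a bounded cost and a bounded dual maximizer. By \cite[Thm.~3.2]{CPSV}, the latter means that there are bounded functions $w_1^*,w_2^*$ with
\begin{equation}\label{eq:kkt}
r^*=Ke^{w_1^*+w_2^*},\qquad-\eps w_i^*\in\partial f_i(P_ir^*)\quad\text{a.e.}
\end{equation}
The proof of \cite[Thm.~4.1]{CPSV} also uses a positive kernel and a dual maximizer.

\begin{theorem}\label{thm:stiff}
Let $n=1$, let $dx$ and $dy$ be probability measures, let $\log K$ be bounded, and assume \eqref{eq:kkt}. For all penalties satisfying Assumption~{\rm(ii)},
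\[
\sum_k\|r_k-r^*\|_1<\infty\qquad\text{and}\qquad\|r_k-r^*\|_1=o(1/k).
\]
If $X$ and $Y$ are finite, then $\KL(r^*|r_k)=o(1/k^2)$, and the exponent $2$ cannot be increased.
\end{theorem}

\begin{proof}
By \eqref{eq:kkt}, $(w_1^*,w_2^*)$ is a fixed point of \eqref{eq:S}. Each half-step is nonexpansive in $L^\infty$, so the potentials are uniformly bounded. Differentiating along a segment gives
\[
\log P_i(Ke^w)-\log P_i(Ke^{w'})=Q(w-w'),
\]
where $Q$ is a Markov operator. Its density lies in $[\kappa,1/\kappa]$, with $\kappa\in\,]0,1]$ depending only on bounds for $\log K$, $w$ and $w'$. By Lemma~\ref{lem:smooth}(b), the errors $\chi_k=(-1)^k(w_k-w_k^*)$ and the increments satisfy, for $k\ge2$,
\[
\chi_{k+1}=\zeta_k\,Q_k\chi_k,\qquad d_{k+1}=-\zeta_k'\,Q_k'd_k .
\]
Here $\zeta_k,\zeta_k'$ take values in $[0,1]$, and $Q_k,Q_k'$ are as above, with a common $\kappa$.

The uniform norms of the positive and negative parts of $\chi_k$ are therefore nonincreasing. If both eventually vanish, then $r_k=r^*$ eventually. Otherwise, after replacing $(\chi_k)$ by $(-\chi_k)$ if needed, $m_k=\operatorname{ess\,sup}\chi_k$ is positive for all $k\ge2$. Then
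\[
m_{k+1}\le\operatorname{ess\,sup}Q_k\chi_k\le m_k-\kappa\|m_k-\chi_k\|_1 .
\]
Let $L_k=\|\log(r_{k+1}/r^*)\|_1=\|\chi_k-\chi_{k+1}\|_{L^1(X\times Y)}$. We obtain
\begin{align*}
L_k&\le\|m_k-\chi_k\|_1+(m_k-m_{k+1})+\|m_{k+1}-\chi_{k+1}\|_1\\
&\le\frac2\kappa(m_k-m_{k+2})\le\frac2\kappa\|d_{k+2}\|_\infty .
\end{align*}
So $\sum L_k<\infty$, by telescoping. Next, $\|d_{k+1}\|_\infty\le\|d_k\|_1/\kappa\le(L_{k-1}+L_{k-2})/\kappa$. The sequence $\|d_k\|_\infty$ is thus summable. It is also nonincreasing, hence $o(1/k)$, and so $L_k=o(1/k)$. Since $r_k$ and $r^*$ are uniformly bounded above and below, the $L^1$ claims follow. On finite spaces, $\KL(r^*|r_{k+1})=O(L_k^2)$.

For optimality, fix $m>1$. Take one-point spaces, $K=1$ and $w_0=1$. Let $f_1$ be the indicator of $\{1\}$, and $f_2(t)=\eps\frac m{m+1}|t-1|^{1+1/m}$. Then $r^*=1$, and \eqref{eq:kkt} holds with $w_i^*=0$. By \eqref{eq:Theta}, the sequence $v_\ell=w_{2\ell}$ is positive and satisfies
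\[
r_{2\ell}=e^{v_\ell-v_{\ell-1}}=1-v_\ell^m .
\]
So $v_\ell\downarrow0$ and $v_\ell^{1-m}-v_{\ell-1}^{1-m}\to m-1$. Hence $\KL(r^*|r_{2\ell})$ is of exact order $\ell^{-2m/(m-1)}$, and $m$ is arbitrarily large.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Unbalanced Optimal Transport}
Let $dx$ and $dy$ be probability measures, let $c:X\times Y\to[0,\infty]$ be measurable, and let $F_1=\lambda_1\KL(\cdot|p)$ and $F_2=\lambda_2\KL(\cdot|q)$ with arbitrary $p,q\in L^1_+$. Discard the sets $\{p=0\}$ and $\{q=0\}$, and then the rows and columns on which $K$ vanishes a.e. No feasible coupling charges them, so $J$ only changes by a constant. If nothing remains, then $r^*=0$. Otherwise the Assumptions hold, since $J(0)<\infty$, and we run the algorithm on the remaining sets from $w_0=0$.

\begin{corollary}
All conclusions of Theorem~\ref{thm:main} hold, with
\[
M\le M_0:=\max(\|p\|_1,\|q\|_1,1),\qquad\Delta_0\le(\lambda_1+\lambda_2+\eps)M_0 .
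\]
If $\lambda_1=\lambda_2=\lambda\ge\eps$ and $0<\nu\le\lambda M_0$, the duality gap $J(r_{2\ell})-D_{2\ell}$ is at most $\nu$ as soon as
\[
\ell\ge2+\frac{\log(45\lambda M_0/\nu)}{4\log(1+\eps/\lambda)} .
\]
\end{corollary}

\begin{proof}
We have $\Delta_0\le J^*\le J(0)\le(\lambda_1+\lambda_2+\eps)M_0$. With the convention $\sigma_{-1}=p$ and $\sigma_0=q$, the update \eqref{eq:Theta} reads $\sigma_{k+1}=\sigma_{k-1}^{z_{k+1}}s_k^{1-z_{k+1}}$ for $k\ge0$. H\"older's inequality and induction give $M\le M_0$. In the symmetric case, $\eta_\ell\le3z_1^{2\ell-4}$. The condition on $\ell$ gives $\eta_\ell^2\le\nu/(5\lambda M_0)<1/4$, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

This covers the WFR and GHK costs on any separable metric space, with no moment condition. For discrete measures, the iteration count does not depend on the number of points, on the smallest weight or on the cost.

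\subsection{Barycenters and Gradient Flows}
The barycenter functional with $\KL$ relaxation \cite[\S5.2]{CPSV} has the form \eqref{eq:envelope}. Once the weights are absorbed into the couplings, $g$ is the indicator of the ray spanned by the vector of weights. Theorem~\ref{thm:gap} then gives linear convergence for any number of inputs and any nonnegative costs. This includes WFR and GHK barycenters, and feasible problems in which the inputs are matched exactly.

A step of a WFR gradient flow \cite[\S5.3]{CPSV}, for a local convex energy bounded from below, has $F_1=\KL(\cdot|p)$. Up to a constant, $f_2$ has the form \eqref{eq:envelope} with $\lambda=1$. Hence $\theta=(1+\eps)^{-2}$, whatever the time step and even under a congestion constraint. For one species, all of Theorem~\ref{thm:main} applies. For several species, Theorem~\ref{thm:gap} applies. We do not know whether the sharper rates of Theorem~\ref{thm:main} extend to $n>1$.

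\end{document}
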